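\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Partial Decode-Forward Achieves the Sum Capacity of a Class of Restricted Gaussian Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the full-duplex Gaussian two-way relay channel with direct links and independent noises, in the restricted model where each user's codeword depends only on its own message. For an explicit set of asymmetric channels with nonempty interior, we determine the sum capacity exactly at finite signal-to-noise ratio. In these channels the link to the relay is much stronger than the direct link for one user, and much weaker for the other. The optimal scheme is coherent partial decode-forward: the relay decodes the first user, treats the second as noise, and beamforms with the first. The converse applies to all codebooks and all relay functions, including compute-forward and compress-forward. It bounds every possible gain over this scheme linearly by two losses: the noise that the relay forwards, and the departure of the second user's signal from a Gaussian.
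\end{abstract}

\section{Introduction}

The study of two terminals exchanging messages goes back to Shannon \cite{shannon}. In the two-way relay channel (TWRC), a third node assists the exchange. When the users also hear each other directly, the relay must choose how much of each message to decode and how to combine its signal with the direct ones. We ask which choice is optimal on the Gaussian channel.

Many choices have been analyzed. Rankov and Wittneben \cite{rankov} compared amplify-, decode- and compress-forward. Xie \cite{xie} gave a decode-forward (DF) scheme based on binning. Nested lattices let the relay decode only a sum of codewords \cite{nazer,nam}, and Song and Devroye \cite{song} extended this to direct links. Zhong and Vu \cite{zhong} found that a relay which decodes only part of the messages can beat time sharing between DF and direct transmission on asymmetric channels. Abu Al Haija, Zhong and Vu \cite{haija} combined partial decoding with coherent transmission, and identified channels on which it pays to relay one user only.

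Less is known about converses. Capacity has been approximated within a constant gap \cite{avestimehr,lim}. For Gaussian relay channels with one-way traffic, several bounds improve on the cut-set bound \cite{wu,bai,egn}. We know of no earlier exact sum capacity for the Gaussian TWRC with direct links, independent noises, and finite positive signal-to-noise ratios (SNRs) on all links.

In this paper we give such a result for restricted encoders. Let $P_1,P_2,P_r$ be the powers and $N_1,N_2,N_r$ the noise variances at the two users and the relay, and put $B=P_2+N_r$. If
\begin{equation}\label{simple}
P_r\le P_1,\qquad N_2\ge \frac{10B^2}{N_r},\qquad N_1\le\frac{P_2N_r^2}{60BN_2},
\end{equation}
then the sum capacity is
\begin{align}
\max_{0\le x\le P_1}\min\Big\{&C\Big(\frac{P_1+P_r+2\sqrt{(P_1-x)P_r}}{N_2}\Big),\nonumber\\
&C\Big(\frac xB\Big)\Big\}+C\Big(\frac{P_2}{N_1}\Big),\label{formula}
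\end{align}
where $C(x)=\frac12\log(1+x)$. Theorem \ref{thm:main} gives a wider condition. We also show that under \eqref{simple} every optimal code behaves like partial DF.

The scheme is known, and our contribution is the converse. It draws on several earlier ideas. Charging the relay for the noise it forwards is central in \cite{wu,bai}. Talagrand's inequality \cite{talagrand} was applied to interference in \cite{pw} and to relaying in \cite{bai}. Changing the joint law of the noises is due to Sato \cite{sato}. A direct use of Talagrand's inequality bounds a gain by the square root of a loss, which does not give a tight bound on the sum rate. We obtain linear bounds in both directions of traffic, and link the two directions through user 2's codebook. The conclusion resembles the noisy-interference theorems \cite{av,mk,skc}, where treating interference as noise is also optimal.

\section{Channel Model}

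\subsection{Gaussian TWRC model}
We use the channel of \cite{zhong}:
\begin{align}
Y_1&=X_2+X_r+Z_1,\nonumber\\
Y_2&=X_1+X_r+Z_2,\nonumber\\
Y_r&=X_1+X_2+Z_r.\label{channel}
\end{align}
The noises are independent, white and Gaussian, with variances $N_1,N_2,N_r>0$. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. A \emph{restricted} code of length $n$ has encoders
\[
X_1^n=f_1(M_1),\quad X_2^n=f_2(M_2),\quad X_{r,i}=f_{r,i}(Y_r^{i-1}),
\]
with $\E\|X_j^n\|^2\le nP_j$ and $P_j>0$ for $j\in\{1,2,r\}$. Each user decodes from its own message and received sequence. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability. The sum capacity is the largest $R_1+R_2$ in it.

The definition in \cite{zhong} also lets the users adapt to their past outputs, although the schemes there do not. Our converse does not cover such adaptation.

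\subsection{The asymmetric regime}
Logarithms are natural, except in Section \ref{sec:num}. Put
\[
B=P_2+N_r,\qquad \eps=B/N_2,\qquad \theta=N_1/N_r.
\]
Throughout we assume
\begin{equation}\label{regime}
\theta<1,\qquad \eps(P_1+P_r)<P_1 .
\end{equation}
In particular $\eps<1$. Let $V(x)=P_1+P_r+2\sqrt{(P_1-x)P_r}$. By \eqref{regime} there is a unique $u\in(0,P_1)$ with $u=\eps V(u)$. Define
\[
c=\sqrt{\frac{P_r}{P_1-u}},\quad R_1^*=C\Big(\frac uB\Big),\quad R_2^*=C\Big(\frac{P_2}{N_1}\Big).
\]
The maximum in \eqref{formula} is attained at $x=u$, so \eqref{formula} equals $R_1^*+R_2^*$.

\section{A Coherent Partial Decode-Forward Scheme}

Here the relay decodes all of user 1's message and none of user 2's. User 1 runs the DF scheme of Cover and El Gamal \cite{cover}, and user 2 transmits directly. This is a special case of the schemes in \cite{haija}.

\begin{thm}\label{thm:ach}
Under \eqref{regime}, the pair $(R_1^*,R_2^*)$ is achievable with restricted codes.
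\end{thm}

\begin{proof}
We send $K-1$ messages in each direction over $K$ blocks, and let $K\to\infty$. As usual, the variances below are reduced by an arbitrarily small amount to meet the power constraints.

\subsubsection{Codebook generation}
For each block $j$, draw three independent i.i.d.\ Gaussian codebooks $a_j(m_1)$, $v_j(m_1)$ and $x_{2,j}(m_2)$, with variances $P_1-u$, $u$ and $P_2$.

\subsubsection{Encoding}
In block $j$, user 1 sends $a_j(m_{1,j-1})+v_j(m_{1,j})$ and user 2 sends $x_{2,j}(m_{2,j})$. The relay sends $c\,a_j(m_{1,j-1})$, using its estimate from the previous block.

\subsubsection{Decoding}
The relay subtracts $a_j$ and decodes $v_j$ in Gaussian noise of variance $B$. This succeeds if $R_1<C(u/B)$. User 2 decodes $m_{1,j}$ from blocks $j$ and $j+1$, which succeeds if
\[
R_1<C\Big(\frac u{N_2}\Big)+C\Big(\frac{(1+c)^2(P_1-u)}{u+N_2}\Big)=C\Big(\frac{V(u)}{N_2}\Big).
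\]
Both limits equal $R_1^*$. User 1 knows the relay's codeword, subtracts it, and decodes if $R_2<R_2^*$.
\end{proof}

\section{Sum Capacity of the Gaussian TWRC}

In this section we prove an outer bound that passes through $(R_1^*,R_2^*)$, and then draw its consequences.

\subsection{Outer bound for restricted codes}
Let $s=N_1(2-\theta)$, so that $N_1<s<N_r$. Define
\begin{align*}
g&=\min_{s<t<N_r}\max\Big\{1+\frac{t(P_2+t)}{(N_r-t)(t-s)},\ \frac{P_2+s}{t-s}\Big\},\\
k_1&=c\eps,\qquad\qquad\ \mu_1=\Big(\frac{1+\eps}{1-\eps}\Big)^2,\\
k_2&=\frac{6\theta}{(1-\theta)^2},\qquad \mu_2=1+\frac{N_2+B}{P_2+N_1},\\
A_1&=k_1\mu_1g+\sqrt{\frac{\eps B}{u+B}},\qquad A_2=k_2\mu_2g .
\end{align*}
When $2s<N_r$, we have
\begin{equation}\label{g0}
g\le g_0:=\frac{N_r+2P_2+2s}{N_r-2s},
\end{equation}
because both terms in the maximum equal $g_0$ at $t=s+(P_2+s)/g_0=N_r(g_0-1)/(2g_0)$.

\begin{thm}\label{thm:main}
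Assume \eqref{regime}, and let $(R_1,R_2)$ be achievable with restricted codes.

(i) For all $\lambda_1,\lambda_2\ge0$ with $\lambda_1A_1+\lambda_2A_2\le\min\{\lambda_1,\lambda_2\}$,
\[
\sum_{j=1}^2\lambda_j(1+k_j)(R_j-R_j^*)\le0 .
\]
In particular, the restricted sum capacity is $R_1^*+R_2^*$ whenever
\begin{equation}\label{cond}
(1+k_2)A_1+(1+k_1)A_2\le1 .
\end{equation}

(ii) If $A_1(1+k_2N_2/N_1)\le1$, then
\[
(1+k_1)(R_1-R_1^*)+A_1(R_2-R_2^*)\le0 .
\]
\end{thm}

\begin{rem}
The sum rate $R_1^*+R_2^*$ is strictly below the cut-set bound. With $X_2$ independent of $(X_1,X_r)$, that bound allows user 2 at least $R_2^*$. It allows user 1 more than $R_1^*$, since it removes $X_2$ from the relay's observation.
\end{rem}

\subsection{Proof of the outer bound}

\subsubsection{Tools}
From now on $X_1,Y_r,Z_r$, etc.\ denote vectors of length $n$. Write $\phi(v)=\frac12\log(2\pi ev)$, and let $\gamma_v$ be the law, or density, of $\mathcal N(0,vI_n)$. A \emph{fresh noise} of variance $v$ has law $\gamma_v$ and is independent of all variables defined before it. We use three known facts, in which $S$ is arbitrary side information and $A$ has finite second moment.

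\emph{(F1) I-MMSE relation} \cite{gsv}. Let $Z$ be a fresh noise of variance $\tau$. As a function of $1/\tau$, the information $I(A;A+Z|S)$ vanishes at zero. Its derivative is $\frac12\E\|A-\E[A|A+Z,S]\|^2$, which is nonincreasing in $1/\tau$. Hence $\tau I(A;A+Z|S)$ is nondecreasing in $\tau$, and
\[
\E\|A-\E[A|A+Z,S]\|^2\le2\tau I(A;A+Z|S).
\]

\emph{(F2) Entropy power inequality} \cite{book}. For $v>0$ and a fresh noise $Z$ of variance $v'$,
\[
\phi(v+v')-\tfrac1nh(A+Z|S)\le\frac{v}{v+v'}\Big(\phi(v)-\tfrac1nh(A|S)\Big).
\]
This follows from $e^{2h(A+Z|S)/n}\ge e^{2h(A|S)/n}+2\pi ev'$ and the convexity of the exponential.

\emph{(F3) Sequential Talagrand coupling} \cite{talagrand}. Suppose $\E\|A\|^2\le nv$ and $h(A|S)=n(\phi(v)-\delta)$ is finite. Then there is a vector $G$ such that each $G_i$ is a function of $(S,A^i)$, has law $\mathcal N(0,v)$, and is independent of $(S,A^{i-1})$, and
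\[
\E\|G-A\|^2\le2nv\delta .
\]
In particular $G\sim\gamma_v$ is independent of $S$. To construct it, map $A_i$ to $G_i$ by the quantile transform conditional on $(S,A^{i-1})$. The one-dimensional Talagrand inequality and the chain rule give $\E\|G-A\|^2\le2v\,\E D(P_{A|S}\|\gamma_v)\le2nv\delta$.

\subsubsection{Two losses}
Fix a restricted code, and write $M=(M_1,M_2)$ and
\[
nr_1=I(M_1;Y_2|M_2),\qquad nr_2=I(M_2;Y_1|M_1).
\]
By Fano's inequality, $R_j\le r_j+o(1)$ along any sequence of reliable codes. Let $J=X_2+Z_r$, so that $Y_r=X_1+J$. The vector $J$ is independent of $M_1$, and $X_{r,i}$ is a function of $(M_1,J^{i-1})$.

Let $W_\tau$ be $X_r$ plus a fresh noise of variance $\tau$, and define
\begin{align*}
n\ell(\tau)&=I(X_r;W_\tau|M)=I(Z_r;W_\tau|M),\\
nL(\tau)&=I(X_r;W_\tau|M_1)=I(J;W_\tau|M_1),\\
d(t)&=\phi(P_2+t)-\tfrac1nh(X_2+Z),
\end{align*}
where $Z$ is a fresh noise of variance $t$. By (F1), $\tau\ell(\tau)$ and $\tau L(\tau)$ are nondecreasing. The function $d(t)$ is nonnegative, and it is nonincreasing by (F2). We abbreviate
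\begin{gather*}
\ell=\ell(N_2),\quad L=L(N_2),\quad d=d(s),\quad d_r=d(N_r),\\
\Lambda=L+d_r,\qquad m=L-\ell=\tfrac1nI(M_2;W_{N_2}|M_1).
\end{gather*}
The number $\ell$ measures the relay noise that reaches user 2, and it lowers $r_1$. The number $d$ measures how far user 2's signal is from a full-power Gaussian, and it lowers $r_2$. We will bound all gains by multiples of these losses.

We also need the predictor $\hat X_{2,i}=\E[X_{2,i}|J^{i-1}]$. The chain rule and the maximum entropy bound give $h(J)\le n\phi(B-\E\|\hat X_2\|^2/n)$. Therefore
\begin{equation}\label{pred}
\E\|\hat X_2\|^2\le2nBd_r .
\end{equation}

\subsubsection{Bound at the relay}
The first lemma says that the relay cannot forward information about a nearly Gaussian signal without also forwarding its own noise. It is a strong data processing inequality, close in spirit to \cite{courtade}.

\begin{lem}\label{lem:relay}
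$\Lambda\le g(\ell+d)$.
\end{lem}

\begin{proof}
Fix $t\in(s,N_r)$, and let $\eta=t/N_r$ and $W=W_{N_2}$. Apply (F3) to $Z_r$ with $S=(M,W)$. This gives $G\sim\gamma_{N_r}$, independent of $(M,W)$, with $\E\|G-Z_r\|^2\le2nN_r\ell$. Take a fresh noise $G'$ of variance $t(1-\eta)$, and set
\[
F=X_2+\eta G+G',\qquad F^\circ=X_2+\eta Z_r+G' .
\]
Then $F-X_2\sim\gamma_t$ is independent of $(M,W)$.

The Gaussian vectors $J-F^\circ$ and $F^\circ-X_2$ are uncorrelated and jointly independent of $M$. So $J-F^\circ$ is independent of $(M,F^\circ)$, and $M_2-(M_1,F^\circ)-W$ is a Markov chain. A conditional mutual information is at most the divergence from any law with the corresponding Markov property. Hence
\begin{align*}
I(M_2;W|M_1,F)&\le D(P_{M,W,F}\|P_{M,W,F^\circ})\\
&\le\frac{\eta^2\E\|G-Z_r\|^2}{2t(1-\eta)}\le\frac{nt\ell}{N_r-t}.
\end{align*}
For the second step, condition on $(M,W,Z_r)$; then $F$ and $F^\circ$ are Gaussian with equal covariances. It follows that
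\begin{equation}\label{lower}
\tfrac1nI(F;W|M_1)\ge m-\frac{t\ell}{N_r-t}.
\end{equation}

Now let $A$ be $X_2$ plus a fresh noise of variance $s$, so that $I(A;W|M_1)\le nm$. Apply (F2) with $S=(M_1,W)$, $v=P_2+s$ and $v'=t-s$. With $\rho=(P_2+s)/(P_2+t)$, this gives
\[
d(t)+\tfrac1nI(F;W|M_1)\le\rho(d+m).
\]
Combining this with \eqref{lower} and $d(t)\ge d_r\ge0$ yields
\[
(1-\rho)(m+d_r)\le\frac{t\ell}{N_r-t}+\rho d .
\]
Divide by $1-\rho$, add $\ell$, and choose the best $t$.
\end{proof}

\subsubsection{Bound for user 1}
Next we show that user 1 can gain little from a relay that does not decode it.

\begin{lem}\label{lem:one}
There is a number $y\ge\ell$ such that
\[
(1+k_1)(r_1-R_1^*)\le-y+A_1(y+d).
\]
\end{lem}

\begin{proof}
Put $T=X_1+X_r$ and $\hat T_i=\E[T_i|J^{i-1}]$. Define
\[
nQ_+=\E\|T\|^2,\quad nQ_-=\E\|X_1-X_r/c\|^2,\quad nw=\E\|\hat T\|^2 .
\]
The cross terms cancel in $Q_++cQ_-$, so
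\begin{equation}\label{power}
Q_++cQ_-\le(1+c)P_1+(1+1/c)P_r=V(u)+cu .
\end{equation}

\emph{The link to user 2.} Since $h(Y_2|M)=n(\phi(N_2)+\ell)$, we have $r_1\le C(Q_+/N_2)-\ell$. Also $nr_1\le I(M_1;Y_2|M_2,Z_r)$, and $\hat T$ is a function of $(M_2,Z_r)$. Thus $r_1\le C((Q_+-w)/N_2)$. Let
\[
\Omega=V(u)+N_2=\frac{u+B}{\eps},\qquad y=\max\Big\{\ell,\frac w{2\Omega}\Big\}.
\]
Bounding $C(x/N_2)$ by its tangent at $x=V(u)$ gives
\begin{equation}\label{down}
r_1-R_1^*\le\frac{Q_+-V(u)}{2\Omega}-y .
\end{equation}

\emph{Comparison with the relay.} Let $\tau=(N_2-B)/2$ and $W=W_\tau$. Apply (F3) to $J$ with $v=B$ and $S=(M_1,W)$. Here $\delta=L(\tau)+d_r\le N_2\Lambda/\tau$. Let $G$ be the resulting vector, and let $G'$ be a fresh noise of variance $\tau$. Since $B+2\tau=N_2$, the vector
\[
X_1+W+G+G'=Y_r+W+(G-J+G')
\]
has the same joint law with $M_1$ as $Y_2$. Moreover $M_1-Y_r-W$ is a Markov chain. Therefore
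\begin{align*}
I(M_1;Y_2)&\le I(M_1;Y_r)+h(G-J+G')-h(G')\\
&\le I(M_1;Y_r)+\frac{\E\|G-J\|^2}{2\tau}\\
&\le I(M_1;Y_r)+n(\mu_1-1)\Lambda ,
\end{align*}
where we used $BN_2/\tau^2=\mu_1-1$. As $nr_1\le I(M;Y_2)=I(M_1;Y_2)+nm$ and $m\le L$, we obtain
\begin{equation}\label{compare}
r_1\le\tfrac1nI(M_1;Y_r)+\mu_1\Lambda-d_r .
\end{equation}

\emph{The link to the relay.} Let $\bar X_2=X_2-\E X_2$, which is uncorrelated with $X_1$. Given $J^{i-1}$, the variables $T_i$ and $X_{2,i}$ are independent. So \eqref{pred} gives
\begin{align*}
|\E\ip{X_r}{\bar X_2}|&=|\E\ip{T}{\bar X_2}|=|\E\ip{\hat T}{\hat X_2-\E\hat X_2}|\\
&\le n\sqrt{2Bwd_r}.
\end{align*}
Since $X_{r,i}$ is a function of $Y_r^{i-1}$,
\begin{align*}
h(Y_r)&\le\sum_ih(X_{1,i}-X_{r,i}/c+\bar X_{2,i}+Z_{r,i})\\
&\le n\phi\big(Q_-+B+2\sqrt{2Bwd_r}/c\big).
\end{align*}
Also $h(Y_r|M_1)=h(J)=n(\phi(B)-d_r)$. Substitute these in \eqref{compare}, and bound $C(x/B)$ by its tangent at $x=u$:
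\begin{equation}\label{up}
r_1-R_1^*\le\frac{Q_--u+2\sqrt{2Bwd_r}/c}{2\eps\Omega}+\mu_1\Lambda .
\end{equation}

Add $k_1=c\eps$ times \eqref{up} to \eqref{down}. By \eqref{power},
\[
(1+k_1)(r_1-R_1^*)\le-y+k_1\mu_1\Lambda+\frac{\sqrt{2Bwd_r}}{\Omega}.
\]
Since $w\le2\Omega y$ and $d_r\le d$, the last term is at most $\sqrt{B/\Omega}\,(y+d)$. Lemma \ref{lem:relay} gives $\Lambda\le g(y+d)$, and the claim follows.
\end{proof}

\subsubsection{Bound for user 2}
The relay could help user 2 by describing $J$ to user 1. Inequality \eqref{twoa} below shows that this help is inefficient when $\theta$ is small. Inequality \eqref{twob} shows that a useful description cannot be hidden from user 2's receiver.

\begin{lem}\label{lem:two}
We have
\begin{align}
r_2-R_2^*&\le-d+k_2\,\ell(N_1),\label{twoa}\\
r_2-R_2^*&\le-\ell(N_1)+\mu_2\Lambda .\label{twob}
\end{align}
\end{lem}

\begin{proof}[Proof of \eqref{twoa}]
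Let $\tau=N_1(1-\theta)/2$, so that $\theta^2N_r+2\tau=N_1$ and $s-N_1=2\tau$. Write $W=W_\tau=X_r+Z_a$. Apply (F3) to $Z_r$ with $S=(M,W)$ to obtain $G$, and let $G'$ be a fresh noise of variance $\tau$. Set
\begin{align*}
\tilde Z&=Z_a+\theta G+G', & F&=X_2+\tilde Z,\\
Z^\circ&=Z_a+\theta Z_r+G', & F^\circ&=X_2+Z^\circ .
\end{align*}
Then
\begin{equation}\label{dist}
\Delta:=\E\|F-F^\circ\|^2\le2n\theta N_1\ell(\tau).
\end{equation}
The vector $F+X_r=X_2+W+\theta G+G'$ has the same joint law with $M$ as $Y_1$. It is a function of $(M_1,F,J)$, so
\begin{equation}\label{sato}
nr_2\le h(F,J|M_1)-h(\tilde Z,Z_r|M).
\end{equation}

We now use the strict causality of the relay. The variable $Z_{a,i}=W_i-X_{r,i}$ is a function of $(S,Z_r^{i-1})$, and so it is independent of $G_i$. Thus $\E\ip{Z_a}{G}=0$, and $\E\|\tilde Z\|^2=nN_1$ holds exactly. Each summand of $\tilde Z$ is centered and independent of $X_2$, so also $\E\ip{X_2}{\tilde Z}=0$.

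The pair $(Z^\circ,Z_r)$ is independent of $M$ and has density $p^\circ(z,z')=\gamma_{N_1}(z)\gamma_{N_r-N_1}(z'-z)$. Conditioning on $(M,Z_r,Z_a)$ shows that $\E D(P_{\tilde Z,Z_r|M}\|p^\circ)\le\Delta/(2\tau)$. Put $\Gamma=-\E\log\gamma_{N_r-N_1}(J-F)$. Since $J-F=Z_r-\tilde Z$,
\begin{align*}
h(\tilde Z,Z_r|M)&\ge n\phi(N_1)+\Gamma-\Delta/(2\tau),\\
h(F,J|M_1)&\le h(F)+\Gamma .
\end{align*}
Hence \eqref{sato} becomes
\begin{equation}\label{mid}
nr_2\le h(F)-n\phi(N_1)+\Delta/(2\tau).
\end{equation}

It remains to relate $h(F)$ to $d$. We use a log-Harnack argument, as in \cite{bgl}. Let $Z$ be a fresh noise of variance $2\tau$, and put $F_s=F^\circ+Z$. Then $h(F_s)=n(\phi(P_2+s)-d)$. Let $f$ be the density of $F_s$ relative to $\gamma_{P_2+s}$, and let $\bar f(x)=\E f(x+Z)$. The function $\bar f$ has mean one under $\gamma_{P_2+N_1}$. Apply the inequality $\E_P\log f\le D(P\|Q)+\log\E_Qf$ twice, the first time conditionally on $(F,F^\circ)$:
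\begin{align*}
D(P_{F_s}\|\gamma_{P_2+s})&=\E\log f(F^\circ+Z)\\
&\le\E\log\bar f(F)+\Delta/(4\tau)\\
&\le D(P_F\|\gamma_{P_2+N_1})+\Delta/(4\tau).
\end{align*}
With $q=nP_2-\E\|X_2\|^2\ge0$, the two divergences equal
\[
nd-\frac{q}{2(P_2+s)}\quad\text{and}\quad n\phi(P_2+N_1)-h(F)-\frac{q}{2(P_2+N_1)} .
\]
As $s>N_1$, we get $h(F)\le n\phi(P_2+N_1)-nd+\Delta/(4\tau)$. Together with \eqref{dist} and \eqref{mid}, this gives
\[
r_2-R_2^*\le-d+\frac{3\theta}{1-\theta}\,\ell(\tau).
\]
Finally $\ell(\tau)\le2\ell(N_1)/(1-\theta)$ by (F1).
\end{proof}

\begin{proof}[Proof of \eqref{twob}]
We have
\begin{equation}\label{r2}
nr_2=h(Y_1|M_1)-n\phi(N_1)-n\ell(N_1).
\end{equation}
Let $W=W_{N_2}$ and $e_i=X_{r,i}-\E[X_{r,i}|M_1,W^i]$. The chain rule gives $nL=\sum_iI(X_{r,i};W_i|M_1,W^{i-1})$. Applying (F1) to each term yields $\E\|e\|^2\le2nN_2L$.

The error $e_i$ depends only on $M_1$, $J^{i-1}$ and the fresh noise in $W$. So \eqref{pred} gives
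\[
\E\ip{X_2}{e}=\E\ip{\hat X_2}{e}\le2n\sqrt{BN_2Ld_r}\le n(BL+N_2d_r).
\]
Since $X_r-e$ is a function of $(M_1,W)$,
\begin{align*}
h(Y_1|M_1)&=I(Y_1;W|M_1)+h(Y_1|M_1,W)\\
&\le nL+h(X_2+e+Z_1)\\
&\le nL+n\phi\big(P_2+N_1+2(N_2+B)\Lambda\big)\\
&\le n\phi(P_2+N_1)+n\mu_2\Lambda .
\end{align*}
Substituting in \eqref{r2} proves the claim.
\end{proof}

\subsubsection{Combining the bounds}
The three lemmas now give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Add $k_2$ times \eqref{twob} to \eqref{twoa}, and use $\Lambda\le g(y+d)$. Together with Lemma \ref{lem:one}, this gives
\begin{align}
(1+k_1)(r_1-R_1^*)&\le-y+A_1(y+d),\label{f1}\\
(1+k_2)(r_2-R_2^*)&\le-d+A_2(y+d).\label{f2}
\end{align}
Under the hypothesis of (i), the sum of the right sides with weights $\lambda_1,\lambda_2$ is nonpositive. Fano's inequality then gives the stated bound. Under \eqref{cond} we may take $(\lambda_1,\lambda_2)=(1+k_2,1+k_1)$. This gives $R_1+R_2\le R_1^*+R_2^*$, which Theorem \ref{thm:ach} attains.

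For (ii), use $\ell(N_1)\le N_2y/N_1$ in \eqref{twoa}, and add $A_1$ times the result to \eqref{f1}. The terms in $d$ cancel, and the right side is $-y\,[1-A_1(1+k_2N_2/N_1)]\le0$.
\end{proof}

\begin{rem}
After scaling, a Gaussian TWRC with six arbitrary nonzero real gains is \eqref{channel} with $Y_1=X_2+\kappa X_r+Z_1$ for some $\kappa\ne0$. Part (i) holds for it with $\mu_2=1+(\kappa^2N_2+B)/(P_2+N_1)$. Only Lemma \ref{lem:two} changes: $\ell(N_1)$ becomes $\ell(N_1/\kappa^2)$, its first proof uses $W=\kappa X_r+Z_a$, and its second uses $\kappa e$.
\end{rem}

\subsection{Consequences}

\begin{cor}\label{cor:simple}
Conditions \eqref{simple} imply \eqref{regime} and strict inequality in \eqref{cond}. Hence, under \eqref{simple}, the restricted sum capacity is \eqref{formula}.
\end{cor}

\begin{proof}
Let $x=B/N_r>1$. Then $\eps\le1/(10x)$ and $\theta\le P_2/(60xN_2)\le1/(600x^2)$, which gives \eqref{regime}. By \eqref{g0} and $s\le2N_1$,
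\[
g\le\frac{2x-1+4\theta}{1-4\theta}\le2x .
\]
Since $V(u)\le4P_1$, we have $u\le0.4P_1$, so $c<1.3$ and $k_1<0.13/x$. Also $\mu_1<1.5$ and $\sqrt\eps<0.32$. Thus $A_1<0.71$.

Next, $k_2\le6.03\,\theta<0.011$ and $\mu_2\le1.2N_2/P_2$, so $A_2<0.242$. The left side of \eqref{cond} is therefore below $1.011\cdot0.71+1.13\cdot0.242<1$.
\end{proof}

The next corollary shows that partial decoding is forced. The relay must learn almost all of $M_1$, and its own signal can carry almost nothing about $M_2$ to user 1.

\begin{cor}\label{cor:rigid}
Assume \eqref{regime} and strict inequality in \eqref{cond}. Consider any sequence of restricted codes with vanishing error probability whose sum rate tends to $R_1^*+R_2^*$. Then its rates tend to $(R_1^*,R_2^*)$, and
\[
H(M_1|Y_r)=o(n),\qquad I(M_2;X_r+Z_1|M_1)=o(n).
\]
\end{cor}

\begin{proof}
The weighted sum of \eqref{f1} and \eqref{f2} forces $y+d\to0$. The two inequalities separately then give $r_j\le R_j^*+o(1)$, which identifies the rates. By Lemma \ref{lem:relay}, $\Lambda\to0$. The first estimate follows from \eqref{compare}, and the second from $L(N_1)\le N_2L/N_1$.
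\end{proof}

The scheme remains optimal for a weighted sum rate even when $N_1$ is close to $N_r$.

\begin{cor}\label{cor:boundary}
Fix any $P_2,P_r,N_1,N_2,N_r$ with $N_1<N_r$ and $P_2+N_r<N_2$. For all sufficiently large $P_1$, the pair $(R_1^*,R_2^*)$ maximizes a weighted sum rate, with positive weights, over the restricted capacity region.
\end{cor}

\begin{proof}
For large $P_1$, \eqref{regime} holds and $u/P_1\to\eps<1$. So $c\to0$ and $u\to\infty$, while $g$, $\mu_1$ and $k_2$ are fixed. Thus $A_1\to0$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

\begin{rem}
For the sum capacity, some upper limit on $N_1N_2$ is necessary. Assume \eqref{regime}, $P_r=P_1$ and $N_1\le P_2$. After decoding user 1, let the relay spend power $p$ to compress-forward $J$ to user 1. By \cite[Ch.~16]{book}, user 2 then achieves
\[
C\Big(\frac{P_2}{N_1}+\frac{pP_2/N_r}{P_2+N_1+\theta P_2+p}\Big),
\]
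whose slope at $p=0$ is at least $\theta/(12P_2)$. If the added codeword is treated as noise in $Y_2$, user 1 achieves $R_1^*$ with $(P_r,N_2)$ replaced by $(P_r-p,N_2+p)$. That rate has slope
\[
-\frac{1/N_2+1/(c\Omega)}{2(1+k_1)}>-\frac1{N_2},
\]
since $c>1$. So \eqref{formula} is exceeded once $N_1N_2\ge12P_2N_r$. For $P_2\le N_r$, the last condition in \eqref{simple} therefore has the right order.
\end{rem}

\section{Numerical Results}\label{sec:num}

Table \ref{tab} compares sum rates on two channels with $P_2=N_r=1$.

Channel A has $P_1=P_r=300$, $N_1=10^{-3}$ and $N_2=30$. Its direct links have SNRs of 10 dB and 30 dB. Using \eqref{g0}, we find $k_1=1/13$, $k_2<0.0061$, $A_1<0.345$ and $A_2<0.598$, so \eqref{cond} holds. Channel B has $P_1=P_r=20$, $N_1=1/2400$ and $N_2=20$, and it satisfies \eqref{simple}.

\begin{table}[t]
\centering
\caption{Sum rates in bits per channel use}\label{tab}
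\begin{tabular}{lcc}
\hline
 & Channel A & Channel B\\
\hline
DF of both messages \cite{xie} & 2.696 & 1.292\\
Direct transmission & 6.713 & 6.115\\
Partial DF, independent codewords \cite{zhong} & 7.180 & 6.407\\
Restricted sum capacity & 7.614 & 6.716\\
Cut-set bound & 7.640 & 6.748\\
\hline
\end{tabular}
\end{table}

On both channels, the scheme of \cite{zhong} attains its best sum rate by decoding user 1 only. Coherent transmission adds 0.43 and 0.31 bit. The cut-set bound leaves room for about 0.03 bit more, and Theorem \ref{thm:main} shows that no restricted code obtains any of it.

The constants in our conditions are not optimized. The asymmetric example of \cite{zhong} has $N_1=2$, $N_r=6$, $N_2=30$ and all powers equal to 20. Corollary \ref{cor:boundary} applies to it if $P_1$ is raised sufficiently, but the example itself is not covered.

\section{Conclusion}

We have determined the exact sum capacity of a class of asymmetric Gaussian two-way relay channels with direct links and restricted encoders. Coherent partial decode-forward attains it. When our condition holds strictly, every optimal code lets the relay learn essentially all of one message and forward essentially nothing about the other. The rest of the capacity region remains open, as does the question of whether adaptive users can do better on these channels.

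\end{document}
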